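# A Short Proof of the Correspondence between Homogeneous Penalizers and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ciak, Shafei and Steidl proved that the problems $\operatorname{argmin}\{\Phi(x)\text{ subject to }\|Lx\|\le\tau\}$ and $\operatorname{argmin}\{\Phi(x)+\lambda\|Lx\|\}$ on $\mathbb R^n$ are linked by a bijection between two open parameter intervals. Along its graph the two problems have the same solutions, and so do their duals. Here $\Phi$ is a closed convex function which depends only on the component of $x$ in a subspace, and is strictly convex and differentiable in that component. Its domain is open with the origin in its closure, and it has minimizers, none of which lies in the kernel of $L$. We give a short, self-contained proof of the whole theorem, including the exact intervals and the disjointness statement. A single primal-dual pair yields two inequalities whose equality cases describe all four solution sets. Besides elementary convexity, the proof needs only compactness and the Hahn–Banach theorem.

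## 1 Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, let $L\in\mathbb R^{m,n}$, and let $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a convex data term with Fenchel conjugate $\Phi^*$. For $\tau,\lambda\ge0$ we compare the constrained and the penalized problem

$$(P_{1,\tau})\qquad \operatorname*{argmin}_{x\in\mathbb R^n}\{\Phi(x)\ \text{ subject to }\ \|Lx\|\le\tau\},$$

$$(P_{2,\lambda})\qquad \operatorname*{argmin}_{x\in\mathbb R^n}\{\Phi(x)+\lambda\|Lx\|\}.$$

With the abbreviation $F(p):=\Phi^*(-L^*p)$, their duals are

$$(D_{1,\tau})\qquad \operatorname*{argmin}_{p\in\mathbb R^m}\{F(p)+\tau\|p\|_*\},$$

$$(D_{2,\lambda})\qquad \operatorname*{argmin}_{p\in\mathbb R^m}\{F(p)\ \text{ subject to }\ \|p\|_*\le\lambda\}.$$

A solution of a penalized problem always solves a suitable constrained one, as in Everett's multiplier theorem [6]. The main result of Ciak, Shafei and Steidl [5, Theorem 3.6] says much more. Suppose that $\Phi$ satisfies conditions (i)–(iii) of Section 2 and has no minimizer in the kernel of $L$. Then there is a bijection $g:(0,c)\to(0,d)$, with explicit $c$ and $d$, such that the primal solution sets coincide for $\lambda=g(\tau)$, and so do the dual ones. For all other pairs with $\tau\in(0,c)$ or $\lambda\in(0,d)$ they are disjoint.

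The proof in [5] rests on a Fenchel duality lemma with four qualification conditions, two lemmas on translation invariant functions, an existence theorem and a localization lemma. Parts of it are deferred to a separate preprint. A detailed treatment appears in Ciak's thesis [4, Section 4.4], after further auxiliary theory in [4, Section 4.3]. We know of no other proof of the full statement.

Our proof uses none of these results. We show that one pair $(x,p)$ satisfying the optimality conditions for $(\tau,\lambda)$ already determines the solution sets of all four problems. The primal solutions then reveal $\tau$ and the dual solutions reveal $\lambda$, so the correspondence is automatically one-to-one. Nothing about $\Phi^*$ is needed beyond its definition. The additional hypothesis $X_2\cap\mathcal N(L)=\{0\}$ of [5] is not needed either.

Several ingredients are known. The optimality conditions are the usual extremality relations. They appear in the proof in [5], as does the description of $g$ and $g^{-1}$ by norms of solutions. The argument that strict convexity fixes the data term, and therefore the penalty, on a solution set is found in [5, Lemma 3.2], [9, Lemma 1] and [3, Theorem 2.5]. Our formula for the multiplier in Lemma 2.2 is familiar for the LASSO [7]. The link between multipliers and the slope of the value function is studied in [2, 1], and models with the data term in the constraint are treated in [8]. Our contribution is the short route from these ingredients to the complete theorem.

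Section 2 fixes the setting and constructs the pairs $(x,p)$. Section 3 derives the theorem from them, and Section 4 concludes.

## 2 Certificates for Constrained and Penalized Problems

We write $\mathrm{SOL}(\cdot)$ for the set of feasible points at which a problem attains its infimum, $\mathcal N(L)$ and $\mathcal R(L)$ for the kernel and range of $L$, and $\operatorname{gr}g$ for the graph of $g$. Recall that $\Phi^*(u):=\sup_x\{\langle u,x\rangle-\Phi(x)\}$.

Let $\mathbb R^n=X_1\oplus X_2$ be an orthogonal decomposition, and let $x_1$ denote the component of $x$ in $X_1$. Throughout the paper,

$$\Phi(x)=\phi(x_1),\tag{1}$$

where $\phi:X_1\to\mathbb R\cup\{+\infty\}$ has the following properties:

(i) $\operatorname{dom}\phi$ is open in $X_1$ and $0\in\overline{\operatorname{dom}\phi}$;

(ii) $\phi$ is proper, convex and closed, and it is strictly convex and differentiable on $\operatorname{dom}\phi$;

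(iii) $\phi$ attains its minimum.

This covers the setting of [5], since an essentially smooth function with open domain is differentiable on that domain.

For $x\in\operatorname{dom}\Phi$ and $y,u\in\mathbb R^n$ we have

$$\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle,\quad\text{with equality only if } y_1=x_1,\tag{2}$$

$$\Phi^*(u)\ge\langle u,x\rangle-\Phi(x),\quad\text{with equality if and only if } u=\nabla\Phi(x).\tag{3}$$

Indeed, (2) is the tangent inequality for the strictly convex function $\phi$. Equality in (3) means that $x$ maximizes the concave function $\langle u,\cdot\rangle-\Phi$, which is differentiable on its open domain.

As in [5], we set

$$c:=\inf_{x\in\operatorname{argmin}\Phi}\|Lx\|,\qquad d:=\inf_{p\in\operatorname{argmin}F}\|p\|_*,\tag{4}$$

with $d=+\infty$ if $F$ has no minimizer.

**Lemma 2.1.** *For $\tau>0$ and $\lambda>0$, the problems $(P_{1,\tau})$ and $(P_{2,\lambda})$ have solutions in $\operatorname{dom}\Phi$. The infimum $c$ is attained, and so is $d$ if it is finite.*

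*Proof.* Let $z$ be the unique minimizer of $\phi$. By lower semicontinuity, $\phi\ge\phi(z)+\varepsilon$ on the Euclidean unit sphere around $z$ for some $\varepsilon>0$. Convexity gives $\phi(z+w)\ge\phi(z)+\varepsilon\|w\|_2$ for $w\in X_1$ with $\|w\|_2\ge1$. Hence the level sets of $\phi$ are compact.

The problems $(P_{1,\tau})$, $(P_{2,\lambda})$ and the one defining $c$ involve $x$ only through $(x_1,Lx)$. This pair ranges over a linear subspace $V$ of $X_1\times\mathbb R^m$. Each problem has a feasible point of finite value; for $(P_{1,\tau})$ this follows from (i). Since $\phi$ is bounded below, the feasible points that are at least as good form a closed subset of a compact set $\{(a,b)\in V:\phi(a)\le\alpha,\ \|b\|\le\beta\}$. The objectives are lower semicontinuous, so the three minima are attained.

Finally, $F$ is a supremum of affine functions. Thus $\operatorname{argmin}F$ is closed and, if nonempty, has an element of least norm. $\square$

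For $\tau,\lambda\ge0$, we call $(x,p)\in\operatorname{dom}\Phi\times\mathbb R^m$ a *certificate for* $(\tau,\lambda)$ if

$$\nabla\Phi(x)=-L^*p,\qquad\|Lx\|\le\tau,\qquad\|p\|_*\le\lambda,\qquad\langle p,Lx\rangle=\tau\lambda.$$

**Lemma 2.2.** *For every $\tau>0$ there is $\lambda\ge0$, and for every $\lambda>0$ there is $\tau\ge0$, such that $(\tau,\lambda)$ has a certificate.*

*Proof.* 1. Given $\tau>0$, let $x$ solve $(P_{1,\tau})$ and put $u:=-\nabla\Phi(x)$. Comparing $x$ with $x+t(y-x)$ as $t\downarrow0$ gives $\langle u,y\rangle\le\langle u,x\rangle$ whenever $\|Ly\|\le\tau$. Put $\lambda:=\langle u,x\rangle/\tau$; the choice $y=0$ shows that $\lambda\ge0$. For arbitrary $y$, apply the inequality to $\tau y/s$ and let $s\downarrow\|Ly\|$. We obtain

$$\|Lx\|\le\tau,\qquad\langle u,x\rangle=\tau\lambda,\qquad\langle u,y\rangle\le\lambda\|Ly\|\quad\text{for all }y\in\mathbb R^n.\tag{5}$$

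2. Given $\lambda>0$, let $x$ solve $(P_{2,\lambda})$ and put $u:=-\nabla\Phi(x)$. The same comparison, together with the convexity of the norm, shows that $x$ maximizes $y\mapsto\langle u,y\rangle-\lambda\|Ly\|$. This function is positively homogeneous, so its maximum is $0$. Thus (5) holds with $\tau:=\|Lx\|$.

3. In both cases, (5) shows that $Ly\mapsto\langle u,y\rangle$ is a well-defined linear functional on $\mathcal R(L)$ of norm at most $\lambda$. By the Hahn–Banach theorem it extends to a functional $\langle p,\cdot\rangle$ on $\mathbb R^m$ with $\|p\|_*\le\lambda$. Then $L^*p=u$, and $(x,p)$ is a certificate. $\square$

## 3 Correspondence between the Parameters

The next lemma is the heart of the proof.

**Lemma 3.1.** *Let $(x,p)$ be a certificate for $(\tau,\lambda)$, where $\tau,\lambda\ge0$. Then $x$ solves both primal problems and $p$ solves both dual problems, all with finite minima. Moreover:*

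i) *If $\lambda>0$, then $\mathrm{SOL}(P_{1,\tau})=\mathrm{SOL}(P_{2,\lambda})$, and $\|Ly\|=\tau$ for every $y$ in this set.*

ii) *If $\tau>0$, then $\mathrm{SOL}(D_{1,\tau})=\mathrm{SOL}(D_{2,\lambda})$, and $\|q\|_*=\lambda$ for every $q$ in this set.*

*Proof.* By (2) and (3), all $y\in\mathbb R^n$ and $q\in\mathbb R^m$ satisfy

$$\Phi(y)+\lambda\|Ly\|\ \ge\ \Phi(y)+\langle p,Ly\rangle\ \ge\ \Phi(x)+\langle p,Lx\rangle\ =\ \Phi(x)+\tau\lambda,\tag{6}$$

$$F(q)+\tau\|q\|_*\ \ge\ F(q)+\langle q,Lx\rangle\ \ge\ -\Phi(x)\ =\ F(p)+\tau\lambda.\tag{7}$$

Equality throughout (6) forces $y_1=x_1$, and hence $\Phi(y)=\Phi(x)$. Equality throughout (7) forces $L^*q=L^*p$, and hence $F(q)=F(p)$.

Since $\|Lx\|\le\tau$, inequality (6) shows that $x$ solves $(P_{2,\lambda})$ with value $\Phi(x)+\tau\lambda$. Any $y$ with $\|Ly\|\le\tau$ and $\Phi(y)\le\Phi(x)$ gives equality in (6), so it solves $(P_{2,\lambda})$ and has $\Phi(y)=\Phi(x)$. Therefore

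$$x\in\mathrm{SOL}(P_{1,\tau})\subseteq\mathrm{SOL}(P_{2,\lambda}).$$

Conversely, any $y\in\mathrm{SOL}(P_{2,\lambda})$ gives equality in (6). Thus $\Phi(y)=\Phi(x)$, and consequently $\lambda\|Ly\|=\lambda\tau$. If $\lambda>0$, then $\|Ly\|=\tau$ and $y$ solves $(P_{1,\tau})$.

The preceding paragraph uses only $\|Lx\|\le\tau$, inequality (6) and its equality case. It therefore applies word for word to (7), with $(F,\|\cdot\|_*,p,\lambda,\tau)$ in place of $(\Phi,\|L\cdot\|,x,\tau,\lambda)$. The constrained problem is now $(D_{2,\lambda})$ and the penalized one is $(D_{1,\tau})$. This gives the dual assertions. $\square$

We can now prove [5, Theorem 3.6].

**Theorem 3.2.** *Let $\Phi$ have the form (1) with* (i)–(iii)*, and let $L\in\mathbb R^{m,n}$ satisfy $\operatorname{argmin}\Phi\cap\mathcal N(L)=\emptyset$. Then $c$ and $d$ from (4) are positive. For $\tau\in(0,c)$ and $\lambda\in(0,d)$, the problems $(P_{1,\tau})$, $(P_{2,\lambda})$, $(D_{1,\tau})$, $(D_{2,\lambda})$ are solvable with finite minima. There is a bijection $g:(0,c)\to(0,d)$ with the following properties.*

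i) *If $(\tau,\lambda)\in\operatorname{gr}g$, then*

$$\mathrm{SOL}(P_{1,\tau})=\mathrm{SOL}(P_{2,\lambda}),\qquad\mathrm{SOL}(D_{1,\tau})=\mathrm{SOL}(D_{2,\lambda}),$$

*and all primal solutions $\hat x$ and dual solutions $\hat p$ satisfy $\tau=\|L\hat x\|$ and $\lambda=\|\hat p\|_*$.*

ii) *If $\tau,\lambda\ge0$, at least one of $\tau\in(0,c)$ and $\lambda\in(0,d)$ holds, and $(\tau,\lambda)\notin\operatorname{gr}g$, then*

$$\mathrm{SOL}(P_{1,\tau})\cap\mathrm{SOL}(P_{2,\lambda})=\emptyset,\qquad\mathrm{SOL}(D_{1,\tau})\cap\mathrm{SOL}(D_{2,\lambda})=\emptyset.$$

*Proof.* 1. *The correspondence.* For $\tau>0$, Lemma 2.2 provides $\lambda\ge0$ such that $(\tau,\lambda)$ has a certificate. By Lemma 3.1 ii), this $\lambda$ is the common value of $\|q\|_*$ on the nonempty set $\mathrm{SOL}(D_{1,\tau})$. It is therefore unique, and we call it $g(\tau)$. Likewise, each $\lambda>0$ has a unique partner $f(\lambda)\ge0$, the common value of $\|Ly\|$ on $\mathrm{SOL}(P_{2,\lambda})$. For $\tau,\lambda>0$ we thus have

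$$\lambda=g(\tau)\iff(\tau,\lambda)\text{ has a certificate}\iff\tau=f(\lambda).\tag{8}$$

2. *The intervals.* We claim that, for $\tau,\lambda>0$,

$$g(\tau)=0\iff\tau\ge c,\qquad\qquad f(\lambda)=0\iff\lambda\ge d.\tag{9}$$

A certificate for $(\tau,0)$ is just a pair $(x,0)$ with $\nabla\Phi(x)=0$ and $\|Lx\|\le\tau$. Since $c$ is attained, this gives the first equivalence.

If $f(\lambda)=0$ and $(x,p)$ is a certificate for $(0,\lambda)$, then $p$ solves $(D_{1,0})$, that is, it minimizes $F$. Hence $d\le\|p\|_*\le\lambda$.

Conversely, let $\lambda\ge d$ and suppose that $\tau:=f(\lambda)>0$. Choose a minimizer $q$ of $F$ with $\|q\|_*\le\lambda$. It solves $(D_{2,\lambda})$, so by Lemma 3.1 ii) it solves $(D_{1,\tau})$ and $\|q\|_*=\lambda$. As $q$ minimizes both $F$ and $F+\tau\|\cdot\|_*$, it minimizes their mean, and so it solves $(D_{1,\tau/2})$. Thus $g(\tau/2)=\lambda$, and (8) gives $\tau/2=f(\lambda)=\tau$. This contradiction proves (9).

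By (8) and (9), $g$ and $f$ restrict to mutually inverse bijections between $(0,c)$ and $(0,d)$. We have $c>0$ because $c$ is attained and no minimizer of $\Phi$ lies in $\mathcal N(L)$. Hence $d>0$ as well. Solvability, finiteness of the minima and part i) now follow from Lemma 3.1.

3. *Disjointness.* Let $\tau,\lambda\ge0$ with $\tau\in(0,c)$ or $\lambda\in(0,d)$. We show that a common solution forces $(\tau,\lambda)\in\operatorname{gr}g$.

Suppose that $y$ solves both primal problems. In either case, part i) gives $0<\|Ly\|<c$. The lower bound excludes $\tau=0$. The upper bound shows that $y$ does not minimize $\Phi$, which excludes $\lambda=0$ and $\tau\ge c$. So $\tau\in(0,c)$ and $\lambda>0$, and therefore $\tau=\|Ly\|=f(\lambda)$.

Suppose that $q$ solves both dual problems. Then part i) gives $0<\|q\|_*<d$. The lower bound excludes $\lambda=0$. The upper bound shows that $q$ does not minimize $F$, which excludes $\tau=0$ and $\lambda\ge d$. So $\lambda\in(0,d)$ and $\tau>0$, and therefore $\lambda=\|q\|_*=g(\tau)$.

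In both cases (8) and (9) give $(\tau,\lambda)\in\operatorname{gr}g$. $\square$

Inequality (6) also yields [5, Corollary 3.7] and the relation of $g$ to the value function, cf. [2, 1].

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the bijection $g:(0,c)\to(0,d)$ is strictly decreasing and continuous. The minimal value $v(\tau)$ of $(P_{1,\tau})$ is differentiable on $(0,c)$ with $v'=-g$.*

*Proof.* Let $0<\sigma<\tau<c$. Apply (6) with a certificate for $(\tau,g(\tau))$ to a solution of $(P_{1,\sigma})$, and then exchange the roles of $\sigma$ and $\tau$. This gives

$$g(\tau)\le\frac{v(\sigma)-v(\tau)}{\tau-\sigma}\le g(\sigma).$$

So $g$ is nonincreasing. A monotone bijection between intervals is strictly monotone and continuous, and the same inequalities then give $v'=-g$. $\square$

**Remark 3.4.** *The proof needs no separate treatment of $d=+\infty$ or of $\operatorname{dom}\Phi\cap\mathcal N(L)=\emptyset$. Both occur for the one-dimensional Poisson data term $\Phi(x)=x-\log x$ on $(0,+\infty)$ with $L=1$ and $\|\cdot\|=|\cdot|$. Here $c=1$, the function $F(p)=-1-\log(1+p)$ has no minimizer, and $g(\tau)=1/\tau-1$.*

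## 4 Conclusions

Under conditions (i)–(iii) and $\operatorname{argmin}\Phi\cap\mathcal N(L)=\emptyset$, the theorem of Ciak, Shafei and Steidl follows from the existence of certificates and the equality cases of (6) and (7). These equality cases also show what the two regularity assumptions do. Strict convexity makes $\lambda$ determine $\tau$, and differentiability makes $\tau$ determine $\lambda$.
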